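# Sampling Projective Compositions in Unknown Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a composition of pretrained diffusion models can be sampled efficiently. Bradley et al. (2025) showed that distributions which factorize in some feature space compose correctly, but their sampling guarantee needs an orthogonal feature map and exact scores. We give a polynomial-time sampler for *every invertible linear* feature map. The sampler is not told the map, retrains no model, and tolerates inverse-polynomial uniform score error. The distributions need only have Lipschitz scores and bounded second moments. We then ask how far this can be pushed, and prove three results: (1) for coordinate masks, accuracy on the training distributions alone is enough; (2) for linear feature maps, such accuracy can leave every algorithm needing exponentially many queries; and (3) for smooth nonlinear feature maps, exponentially many queries can be necessary even with uniformly accurate scores.

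## 1. Introduction

Composition aims to use several pretrained models to generate something that none of them has seen. For a concrete case, imagine photographs of a room lit by two lamps. A background model knows the room under its usual lighting. A second model has seen new settings of the first lamp, and a third has seen new settings of the second. We would like photographs in which both lamps have new settings.

Write $p_b,p_1,p_2$ for the three distributions. If the lamps vary independently, the desired distribution is $\hat p=p_1p_2/p_b$. The usual way to sample it is reverse diffusion with the corresponding linear combination of scores (Liu et al., 2022; Du et al., 2023). Bradley et al. (2025) prove this correct when the concepts occupy orthogonal subspaces. Our lamps illuminate the same pixels, however. A photograph has the form $z_1v_1+z_2v_2$ with $\langle v_1,v_2\rangle>0$, and that guarantee does not apply. Can another method use the same three models?

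Suppose first that we knew $v_1$ and $v_2$. We could draw $x_1\sim p_1$ and $x_2\sim p_2$ and exchange their $v_1$-components. This produces one photograph $y$ with both new settings and one photograph $y'$ with neither, so

$$p_1(x_1)\,p_2(x_2)=\hat p(y)\,p_b(y'). \tag{1}$$

Now suppose we only have a guess for the two directions. If (1) nearly holds for most samples, then $y$ has nearly the right law, whether or not the guess is correct. If (1) fails, then the scores between the four points reveal a *linear* equation that the true decomposition satisfies and our guess violates. Online regression shows that this can happen only polynomially often. Our main theorem makes this argument precise for any number of concepts in any dimension.

### 1.1 Contributions and Organization

Section 3 recalls the known guarantees and defines two notions of score accuracy. Section 4 gives our main result, which extends the sampling guarantee of Bradley et al. from orthogonal to all invertible linear feature maps. Section 5 treats models that are accurate only on their training distributions, and Section 6 treats nonlinear feature maps. Section 7 discusses consequences and limitations. The resulting query complexities are as follows.

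| Feature map | Accurate in distribution | Uniformly accurate |
|---|---|---|
| Identity, with unknown masks | polynomial (Theorem 5.1) | polynomial |
| Unknown, linear | exponential (Theorem 5.2) | **polynomial (Theorem 4.2)** |
| Unknown, smooth | exponential | exponential (Theorem 6.1) |

Here "exponential" denotes a lower bound for all algorithms. Complete proofs are in the appendices.

## 2. Related Work

**Sampling from compositions.** The closest results are those of Bradley et al. (2025), stated in Section 3. MCMC corrections (Du et al., 2023) and Feynman–Kac correctors (Skreta et al., 2025; Kim et al., 2026) apply to more general compositions. They become exact in a limit of many steps or particles, and we know of no polynomial bound for them in our setting. Soiffer et al. (2026) show experimentally that score errors outside the training distribution can ruin composition, even for coordinate masks. They conjecture that in some natural settings no inference-time method is efficient. Theorems 5.2 and 6.1 prove query-complexity versions of that conjecture.

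**Finding concept subspaces.** Wang et al. (2023) estimate concept subspaces from score differences, and Couairon et al. (2023) threshold such differences to obtain editing masks. Whitening and block-diagonal Hessians are classical tools of independent subspace analysis (Lin, 1997; Theis, 2006). Rounding a nearly commuting matrix at an eigenvalue gap follows Maehara and Murota (2011). Our regression bound is the standard one of Cesa-Bianchi et al. (1996). The new ingredient is the use of (1) to choose where scores are evaluated. It gives a total variation guarantee without any mixing or identifiability assumption.

**Lower bounds.** Gupta et al. (2024) prove cryptographic hardness of posterior sampling with diffusion models. Theorem 6.1 similarly hides the answer in a rare conditional distribution. Xun and Price (2026) use planted codebooks and uninformative scores to prove polynomial lower bounds for sampling a single model. Theorem 5.2 combines that device with soft covering for two senders (Steinberg, 1998) and the transcript comparison method of Patarin (2008).

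## 3. Prior Guarantees for Composition

Let $p_b,p_1,\dots,p_k$ be positive densities on $\mathbb R^n$, and let $\sharp$ denote push-forward. The following is the Factorized Conditionals property of Bradley et al.

**Definition 3.1 (Factorization).** The distributions *factorize under* a diffeomorphism $\mathcal A$ if there is a partition $M_b,M_1,\dots,M_k$ of $[n]$ for which the densities $q_i=\mathcal A\sharp p_i$ satisfy

$$q_b(z)=q_b(z|_{M_b})\prod_{i=1}^k q_b(z|_{M_i}),\qquad q_i(z)=q_i(z|_{M_i})\,q_b(z|_{M_i^c})\quad(1\le i\le k).$$

Their Theorem 6.1 shows that in this case

$$\hat p:=p_b\prod_{i=1}^k\frac{p_i}{p_b}$$

is a probability density, with $\mathcal A\sharp\hat p=q_b(z|_{M_b})\prod_i q_i(z|_{M_i})$. Thus $\hat p$ is a *projective composition*: the features $\mathcal A(x)|_{M_i}$ have the same law under $\hat p$ as under $p_i$.

Their Theorem 5.3 and Lemma 7.1 show that reverse diffusion with exact combined scores samples $\hat p$ when $\mathcal A$ is orthogonal. Their Lemma 7.2 gives a linear, non-orthogonal example in which the combined scores follow an abruptly changing path of distributions.

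To discuss running time we need regularity and a model of access. Write $p^\sigma=p*N(0,\sigma^2I)$ and $s^\sigma=\nabla\log p^\sigma$. For $L,R\ge1$, call $p$ *$(L,R)$-regular* if $s^0$ is $L$-Lipschitz and $\mathbb E_p|X|^2\le R^2$. Such distributions may have exponentially many well-separated modes.

**Definition 3.2 (Accuracy).** A *model* of $p$ returns a vector $\tilde s^\sigma(y)$ on a query $(y,\sigma)$ with $\sigma\ge0$.

- It is *$\eta$-accurate in distribution* if $\mathbb E_{p^\sigma}|\tilde s^\sigma-s^\sigma|^2\le\eta^2$ for all $\sigma$.
- It is *uniformly $\eta$-accurate* if, in addition, $|\tilde s^\sigma(y)-s^\sigma(y)|\le\eta$ for all $\sigma$ and all $|y|\le1/\eta$.

An algorithm receives $L$, $R$, a target error $\epsilon\in(0,1)$, and one model for each $p_i$. It does not receive $\mathcal A$, the masks, or their sizes. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $n,k,L,R,1/\epsilon$. Computation is in real arithmetic, and a symmetric eigendecomposition counts as one matrix operation.

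## 4. Our Proposal: Composition by Swapping

### 4.1 Defining the Sampler

We apply the exchange from the introduction to one concept at a time.

**Definition 4.1 (Swap).** Given orthogonal projections $Q_1,\dots,Q_k$, draw independent $X_i\sim p_i$ for $i\in\{b,1,\dots,k\}$. Set $Y_0=X_b$, and for $i=1,\dots,k$ set

$$a_i=Q_i(X_i-Y_{i-1}),\quad c_i=(I-Q_i)(X_i-Y_{i-1}),\quad Y_i=Y_{i-1}+a_i,\quad Y_i'=Y_{i-1}+c_i.$$

The point $Y_k$ is the proposed sample. To learn the projections, let $\ell=\log p_b$ and $f_i=\log(p_i/p_b)$. Let $\ell_\zeta(x)$ be the average of $\ell$ over the ball of radius $\zeta$ about $x$. The parameters $\zeta,D,B$ and the estimators below are specified in Appendix B.

**Algorithm 1.** Compute an estimate $\tilde J$ of $J=\mathbb E_{p_b}[\nabla\ell\,\nabla\ell^\top]$, and pass to the coordinates $\tilde J^{1/2}x$. Set $P_1=\dots=P_k=0$. Repeat the following for $T=\lceil\zeta^{-2}\rceil$ rounds.

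1. *Round.* For each $i$, choose an interval $(\frac j{n+1},\frac{j+1}{n+1})$, with $0\le j\le n$, that contains no eigenvalue of $P_i$. Let $Q_i$ project onto the eigenvectors whose eigenvalues lie above it.
2. *Swap.* Perform Definition 4.1, generating each $X_i$ with its own diffusion model.
3. *Update.* Skip this step if $\sum_i|X_i|^2>D^2$. Otherwise, for each $i$, draw $\alpha,\beta$ independently and uniformly from $[0,1]$, and form estimates $\tilde u,\tilde v,\tilde H$ of
$$u=\nabla f_i(Y_{i-1}+a_i+\beta c_i),\quad v=\sum_{j<i}\nabla f_j(Y_{i-1}+\alpha a_i),\quad H=\nabla^2\ell_\zeta(Y_{i-1}+\alpha a_i+\beta c_i).$$
Move $P_i$ by one gradient descent step of size $1/(2B^2)$, within the symmetric matrices, on
$$F(P)=|(I-P)\tilde u|^2+|P\tilde v|^2+\|P\tilde H-\tilde HP\|_F^2. \tag{2}$$

Return the point $Y_k$ of a uniformly random round, in the original coordinates.

### 4.2 When does Swapping Work?

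**Theorem 4.2 (Sampling in Linear Feature Spaces).** *Suppose $p_b,p_1,\dots,p_k$ are $(L,R)$-regular and factorize under an invertible linear map. There is an $\eta=1/\mathrm{poly}$ such that, given uniformly $\eta$-accurate models, Algorithm 1 uses $\mathrm{poly}$ queries and matrix operations, and its output has law within $\epsilon$ of $\hat p$ in total variation.*

The cost is polynomial in the number of concepts, even when $\hat p$ lies far outside every training distribution. The feature map affects the cost only through $L$ and $R$.

*Proof (sketch).* The swap preserves volume, so its total variation error is controlled by the logarithmic defect in (1). This defect is an average of $\langle u,c_i\rangle-\langle v,a_i\rangle+a_i^\top Hc_i$, which is small whenever $F(P_i)$ is small. After whitening, the true feature projection is nearly symmetric, and it nearly annihilates every loss (2). Online gradient descent therefore makes the average loss small. Appendix B has the full proof.

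**Remark 4.3.** The counterexample behind Lemma 7.2 of Bradley et al. consists of Gaussian mixtures of width $\tau$ that factorize under a shear. Theorem 4.2 samples their composition in time polynomial in $1/\tau$ and $1/\epsilon$.

**Remark 4.4.** Uniform accuracy is used only at $\sigma=0$. A single inverse-polynomial noise level can be used instead, by Lemma A.1(d).

## 5. Composition with In-Distribution Scores

Training controls a model's error only on its own noised data. Both linear score combination and Algorithm 1 evaluate the models elsewhere. We now ask whether this can be avoided.

### 5.1 Coordinate Masks

For coordinate masks it can. We give each model its own trajectory, drive all trajectories with the same noise, and discard small disagreements between them.

Define the denoisers $\tilde m_i(u,t)=\big(u+\tilde s_i^{1/\sqrt t}(u/t)\big)/t$ for $t>0$, and $\tilde m_i(\cdot,0)=0$. Let $\mathsf T$ set to zero every coordinate of absolute value at most $2\theta$. Start from $V_0^i=0$, let $G_j$ be independent standard Gaussians, and for $j<N$ and $i\in\{b,1,\dots,k\}$ iterate

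$$V^i_{j+1}=V^i_j+h\Big[\tilde m_b(V^b_j,jh)+\mathsf T\big(\tilde m_i(V^i_j,jh)-\tilde m_b(V^b_j,jh)\big)\Big]+\sqrt h\,G_j. \tag{3}$$

Put $\hat V_j=V^b_j+\sum_{i=1}^k(V^i_j-V^b_j)$ and output $\hat V_N/(Nh)$.

**Theorem 5.1 (In-Distribution Composition).** *Suppose $p_b,p_1,\dots,p_k$ are $(L,R)$-regular and factorize under the identity map. There are $N=\mathrm{poly}$ and $h,\theta,\eta=1/\mathrm{poly}$ such that, given models that are $\eta$-accurate in distribution, this output has law within $\epsilon$ of $\hat p$ in total variation.*

The threshold keeps $V^i$ exactly equal to $V^b$ outside $M_i$, while changing each trajectory too little to move it out of distribution. The proof is in Appendix C.

### 5.2 Linear Feature Maps

No such result holds for linear feature maps, even well-conditioned ones.

**Theorem 5.2 (In-Distribution Accuracy is Insufficient).** *There are absolute constants $c,C>0$ for which the following holds as $n\to\infty$ through even integers. For every randomized algorithm making at most $2^{n/3}$ queries, there exist*

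1. *$(Cn,C\sqrt n)$-regular distributions $p_b,p_1,p_2$ that factorize under a linear map of condition number at most $C$, and*
2. *models of them that are $e^{-cn}$-accurate in distribution,*

*on which the output law is at total variation distance $1-o(1)$ from $\hat p$.*

*Proof (sketch).* Each of two feature blocks carries a random codeword. At high noise the scores are almost Gaussian. At low noise a query reveals a short list of codeword pairs, and no two revealed pairs share a codeword. The product structure therefore stays hidden. Appendix D has the full proof.

## 6. Composition in Nonlinear Feature Spaces

Since $\hat p$ is a projective composition for every diffeomorphism $\mathcal A$, one might hope that Theorem 4.2 extends equally far. It does not.

**Theorem 6.1 (Nonlinear Features are Hard).** *There is an absolute constant $C$ for which the following holds as $n\to\infty$. For every randomized algorithm making at most $2^{n/3}$ queries, there exist*

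1. *$(Cn^{12},C\sqrt n)$-regular distributions $p_b,p_1,p_2$ that factorize under a $C^\infty$ diffeomorphism, and*
2. *uniformly $e^{-n}$-accurate models of them,*

*on which the output law is at total variation distance $1-o(1)$ from $\hat p$.*

The feature map moves the sample to a secret location, but only when both concepts are present. Large noise makes that event negligible, and at small noise a query must guess the location. The proof is in Appendix E.

## 7. Practical Implications

**Connections with prior work.** The non-orthogonal Gaussian example of Bradley et al. can be sampled efficiently once one leaves the annealing path given by the combined scores. Likewise, for coordinate masks, Theorem 5.1 avoids the out-of-distribution errors observed by Soiffer et al. The lower bounds, in contrast, cover every method that uses the models only through score queries, including MCMC and particle methods of this kind.

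**Limitations.** Our polynomials and constants are large, and we report no experiments. We assume regularity, which the continuous-time theorem of Bradley et al. does not need. Two intermediate cases remain open: unknown orthogonal maps with in-distribution accuracy, and nonlinear maps of bounded distortion with uniform accuracy.

## 8. Conclusion

Projective compositions can be sampled in polynomial time in any unknown linear feature space. This guarantee cannot be extended to all smooth feature spaces. It also cannot be based on training accuracy alone, although training accuracy suffices for coordinate masks.

## A. Facts about a Single Model

This appendix collects standard facts. If $Y=X+\sigma G$ with $G$ standard Gaussian and $\sigma>0$, differentiating the convolution gives

$$s^\sigma(y)=\mathbb E[s^0(X)\mid Y=y]=\sigma^{-2}\big(\mathbb E[X\mid Y=y]-y\big). \tag{4}$$

**Lemma A.1.** *Let $p$ be $(L,R)$-regular, with $s=s^0$ and $J=\mathbb E_p[ss^\top]$. Then:*

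- *(a) $|s(x)|\le L(|x|+R)$ and $\mathbb E_p|s|^4\le3n^2L^2$.*
- *(b) $J=-\mathbb E_p\nabla s$ and $R^{-2}I\preceq J\preceq LI$.*
- *(c) $\mathrm{TV}(p^\sigma,p)\le\sigma\sqrt{nL}/2$.*
- *(d) If $\sigma^2\le1/(2L)$, then $|s^\sigma(y)-s(y)|\le L(\sigma\sqrt{2n}+2\sigma^2|s(y)|)$.*

*Proof.* For Lipschitz $\psi$, both $p\psi$ and its gradient are integrable, so $\mathbb E[\psi s]=-\mathbb E\nabla\psi$.

Taking $\psi=1$ gives $\mathbb Es=0$, and hence the first bound in (a). Taking $\psi=s_j$ gives $J=-\mathbb E\nabla s\preceq LI$. Taking $\psi=s_j\min(s_j^2,t)$ and letting $t\to\infty$ gives $\mathbb Es_j^4\le3L^2$, which completes (a). For a unit vector $v$, taking $\psi=\langle v,x\rangle$ gives $1\le R\sqrt{v^\top Jv}$, which completes (b).

For (c), average the bound $\|p(\cdot-v)-p\|_1\le\mathbb E|\langle s,v\rangle|\le\sqrt L|v|$ over $v=\sigma G$.

For (d), let $\omega^2=\mathbb E[|X-y|^2\mid Y=y]$. Integration by parts under the posterior gives $n\ge(\sigma^{-2}-L)\omega^2-|s(y)|\omega$. Hence $\omega\le\sigma\sqrt{2n}+2\sigma^2|s(y)|$. By (4), the error is at most $L\omega$. ∎

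Let $X\sim p$ and $U_t=tX+B_t$, where $B$ is an independent Brownian motion. Then $U_t/t\sim p^{1/\sqrt t}$. By (4), the denoiser of Section 5.1 built from exact scores is $m(u,t)=\mathbb E[X\mid U_t=u]$ for $t>0$. We keep the convention $m(\cdot,0)=0$. The next proof follows Reeves and Pfister (2025).

**Lemma A.2.** *Given a model that is $\eta$-accurate in distribution, let $V_0=0$ and $V_{j+1}=V_j+h\tilde m(V_j,jh)+\sqrt hG_j$. Then*

$$\mathrm{KL}\big((U_{jh})_{j\le N}\,\big\|\,(V_j)_{j\le N}\big)\le hR^2/2+\eta^2/h.$$

*Proof.* Given $X$, the increments of $U$ are independent $N(hX,hI)$ vectors, and $U_{Nh}$ is sufficient for $X$. By the chain rule, the divergence equals

$$\frac h2\sum_{j<N}\mathbb E|X-\tilde m(U_{jh},jh)|^2-I(X;U_{Nh}).$$

The function $e(t)=\mathbb E|X-\mathbb E[X\mid U_t]|^2$ is nonincreasing, and $I(X;U_{Nh})=\frac12\int_0^{Nh}e(t)\,dt$ (Guo et al., 2005). The summand with $j=0$ is at most $R^2$. Each other summand is at most $e(jh)+\eta^2/(jh)^2$. Finally, $h\sum_{1\le j<N}e(jh)\le\int_0^{Nh}e$. ∎

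By Pinsker's inequality and Lemma A.1(c), the point $V_N/(Nh)$ samples $p$ to any inverse-polynomial accuracy, with $N$ and $1/\eta$ polynomial.

We also use three standard estimates in $\mathbb R^m$.

- **(G1)** A standard Gaussian satisfies $\mathbb P(|G|\ge\sqrt m+t)\le e^{-t^2/2}$.
- **(G2)** Every ball of radius $t\sqrt m$ has standard Gaussian measure at most $(\sqrt e\,t)^m$.
- **(G3)** A ball of radius $r$ covers at most a fraction $(r/r')^{m-1}$ of any sphere of radius $r'>r$.

## B. Proof of Theorem 4.2

We first assume that the samples $X_i$ are exact. Take $\zeta\le1/(2R^2)$ and $\eta\le\zeta^2$. Factors written $\mathrm{poly}$ do not depend on $\zeta$ or $\eta$, which are fixed at the end.

### B.1 The true projections satisfy linear equations

Let $A$ be the feature map, let $E_i$ be the coordinate projection onto $M_i$, and put $\Pi_i=A^{-1}E_iA$. By Definition 3.1, $f_i(x)=f_i(\Pi_ix)$. Also, $\ell$ is a function of $\Pi_ix$ plus a function of $(I-\Pi_i)x$, and so is its average $\ell_\zeta$.

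It follows that $\Pi_i^\top\nabla^2\ell_\zeta\,(I-\Pi_i)=0$, so $\Pi_i^\top\nabla^2\ell_\zeta$ is symmetric. Since $\Pi_j\Pi_i=0$ for $j\ne i$, at every point we have

$$\Pi_i^\top\nabla f_i=\nabla f_i,\qquad \Pi_i^\top\nabla f_j=0\ \ (j\ne i),\qquad \Pi_i^\top\nabla^2\ell_\zeta=\nabla^2\ell_\zeta\,\Pi_i. \tag{5}$$

The last identity also holds almost everywhere for $\ell$. Lemma A.1(b) then gives $\Pi_i^\top J=J\Pi_i$. So $J^{1/2}\Pi_iJ^{-1/2}$ is an orthogonal projection, and $\|\Pi_i\|\le R\sqrt L$.

### B.2 Whitening and estimation

Let $\tilde J$ be the average of $\tilde s_b^0(\tilde s_b^0)^\top$ over $N_0=\lceil240n^2L^2/(\epsilon\zeta^2)\rceil$ samples from $p_b$. With exact scores, Lemma A.1(a) and Markov's inequality bound the Frobenius error by $\zeta/2$, except with probability $\epsilon/20$. All samples have norm at most $R\sqrt{20N_0/\epsilon}$, except with probability $\epsilon/20$. On that event the model errors contribute at most $\zeta/2$, provided $\eta\le\zeta^2/\mathrm{poly}$.

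Thus $\|\tilde J-J\|\le\zeta$ with probability at least $1-\epsilon/10$. We condition on such a $\tilde J$. (If $\tilde J$ is singular, the algorithm may return anything.)

The matrix $W=\tilde J^{1/2}$ satisfies $\|W\|\le\sqrt{2L}$ and $\|W^{-1}\|\le\sqrt2R$. From now on we use the coordinates $Wx$. The distributions are then $(L',R')$-regular with $L'=2R^2L$ and $R'=\sqrt{2L}R$. Equations (5) hold with $\Pi_i'=W\Pi_iW^{-1}$ in place of $\Pi_i$, and

$$\|\Pi_i'-\Pi_i'^\top\|=\|W^{-1}(\tilde J\Pi_i-\Pi_i^\top\tilde J)W^{-1}\|\le\mathrm{poly}\cdot\zeta. \tag{6}$$

Set $D^2=10(k+1)R'^2/\epsilon$, and call a round *active* if $\sum_i|X_i|^2\le D^2$, where the sum includes $i=b$. Each round is inactive with probability at most $\epsilon/10$.

The map $(Y_{i-1},X_i)\mapsto(Y_i,Y_i')$ is orthogonal. In an active round, these four points and the parallelogram they span therefore lie in the ball of radius $D$. For $\eta\le1/\mathrm{poly}$, the models give the zero-noise scores to within $\sqrt2R\eta$ throughout the ball of radius $D+1$.

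The estimates $\tilde u,\tilde v$ use these approximate scores directly. For $H$, the divergence theorem gives

$$\nabla^2\ell_\zeta(x)=\frac n\zeta\,\mathbb E_\xi\big[(\nabla\ell(x+\zeta\xi)-\nabla\ell(x))\,\xi^\top\big],$$

where $\xi$ is uniform on the unit sphere. Let $\tilde H$ average $\lceil\zeta^{-2}\rceil$ independent such terms, computed with approximate scores. Each exact term has Frobenius norm at most $nL'$, and the model error changes it by at most $\mathrm{poly}\cdot\eta/\zeta$.

So in an active round, $u,v,H$ and their estimates all have norm at most $\mathrm{poly}$, and

$$\mathbb E_\xi\big[|\tilde u-u|^2+|\tilde v-v|^2+\|\tilde H-H\|_F^2\big]\le\mathrm{poly}\cdot\zeta^2. \tag{7}$$

### B.3 The average loss is small

Fix $i$. Let $F_t$ be its loss in round $t$, with $F_t=0$ in inactive rounds, and let $P^t$ be the value of $P_i$ at the start of that round. Put $S=(\Pi_i'+\Pi_i'^\top)/2$. Then $\|S\|_F\le\mathrm{poly}$, and (5)–(7) give $\mathbb EF_t(S)\le\mathrm{poly}\cdot\zeta^2$.

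Write $F_t(P)=|\mathcal LP-w|^2$, where $\mathcal L$ is linear on symmetric matrices. Choose $B=\mathrm{poly}$ so that $\|\mathcal L\|\le B$ always. With $e=\mathcal LP^t-w$ and $e_*=\mathcal LS-w$, the update is $P^{t+1}=P^t-B^{-2}\mathcal L^*e$. Therefore

$$B^2\big(\|P^t-S\|_F^2-\|P^{t+1}-S\|_F^2\big)\ \ge\ 2\langle e-e_*,e\rangle-|e|^2\ \ge\ \tfrac12|e|^2-2|e_*|^2.$$

Summing over the rounds and taking expectations gives

$$\frac1T\sum_t\mathbb EF_t(P^t)\le\frac{2B^2\|S\|_F^2}T+\frac4T\sum_t\mathbb EF_t(S)\le\mathrm{poly}\cdot\zeta^2. \tag{8}$$

### B.4 Small loss gives a good sample

Put $\hat p_i=p_b\prod_{j\le i}(p_j/p_b)$, so that $\hat p_0=p_b$ and $\hat p_k=\hat p$. Define the *defect*

$$\Delta_i=\log\frac{\hat p_{i-1}(Y_{i-1})\,p_i(X_i)}{\hat p_i(Y_i)\,p_b(Y_i')}.$$

**Lemma B.1.** *For any fixed orthogonal projections $Q_i$, we have $\mathrm{TV}(\mathrm{Law}(Y_k),\hat p)\le\mathbb E\min(1,\sum_i|\Delta_i|)$.*

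*Proof.* The map $(X_b,X_1,\dots,X_k)\mapsto(Y_k,Y_1',\dots,Y_k')$ is orthogonal. Its output therefore has density $\mu=p_b(X_b)\prod_{i=1}^kp_i(X_i)$. Let $\nu=\hat p\otimes p_b^{\otimes k}$. The sum $\sum_i\Delta_i$ telescopes to $\log(\mu/\nu)$. Hence

$$\mathrm{TV}(\mu,\nu)=\mathbb E_\mu\big(1-e^{-\sum_i\Delta_i}\big)_+\le\mathbb E\min\Big(1,\sum_i|\Delta_i|\Big).$$

Taking the first marginal proves the lemma. ∎

**Lemma B.2.** *If $Q$ is obtained by rounding a symmetric $P$, then $|(I-Q)\tilde u|$, $|Q\tilde v|$ and $\|Q\tilde H(I-Q)\|_F$ are each at most $(n+1)\sqrt{F(P)}$.*

*Proof.* An empty interval exists, because there are $n+1$ intervals and $n$ eigenvalues. Let $\lambda$ be an eigenvalue of $P$ on the range of $Q$, and $\lambda'$ one on its kernel. Then $\lambda$, $1-\lambda'$ and $\lambda-\lambda'$ are all at least $1/(n+1)$. In an eigenbasis of $P$, we have $(P\tilde H-\tilde HP)_{jl}=(\lambda_j-\lambda_l)\tilde H_{jl}$. All three bounds follow entry by entry. ∎

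Now abbreviate $y=Y_{i-1}$, $a=a_i$, $c=c_i$ and $g=\sum_{j<i}f_j$. Since $X_i=y+a+c$,

$$\begin{aligned}\Delta_i={}&\big[f_i(y+a+c)-f_i(y+a)\big]-\big[g(y+a)-g(y)\big]\\&+\big[\ell(y+a+c)-\ell(y+a)-\ell(y+c)+\ell(y)\big].\end{aligned}$$

We have $|\ell_\zeta-\ell|\le L'\zeta^2/2$, so the fundamental theorem of calculus gives

$$\Big|\Delta_i-\mathbb E_{\alpha,\beta}\big[\langle u,c\rangle-\langle v,a\rangle+a^\top Hc\big]\Big|\le2L'\zeta^2.$$

Here $a=Q_ia$ and $c=(I-Q_i)c$, and both have norm at most $2D$ in an active round. By (7) and Lemma B.2, in round $t$,

$$\mathbb E\big[|\Delta_i|\,\mathbf 1_{\rm active}\big]\le\mathrm{poly}\cdot\Big(\zeta+\mathbb E\sqrt{F_t(P^t)}\Big).$$

The projections in a round are determined before its samples are drawn, so Lemma B.1 applies conditionally on the past. Average over the past and over the chosen round, and use (8) with Jensen's inequality. Including the failure of whitening and the inactive rounds, the total variation error is at most

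$$\epsilon/10+\epsilon/10+\mathrm{poly}\cdot\zeta.$$

Choose $\zeta=1/\mathrm{poly}$ to make the last term at most $\epsilon/2$. The algorithm then uses polynomially many samples. By Appendix A, the models generate all of them with total error at most $\epsilon/10$, using $\mathrm{poly}$ queries, once $\eta=1/\mathrm{poly}$ is small enough. ∎

## C. Proof of Theorem 5.1

Let $m_i$ and $\hat m$ be the exact denoisers of $p_i$ and $\hat p$, and put $T=Nh$. All these distributions are products over the masks. So each block of a denoiser depends only on the same block of its input. Moreover, $m_i=m_b$ on $M_i^c$, and $\hat m=m_i$ on $M_i$, including for $i=b$. The distribution $\hat p$ is $(L,\sqrt{k+1}\,R)$-regular.

Call $(u,j)$ *bad for $i$* if $\|\tilde m_i(u,jh)-m_i(u,jh)\|_\infty>\theta$. Let $j_*$ be the first $j<N$ at which some $(V_j^i,j)$ is bad for $i$. Set $j_*=N$ if there is none.

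**Before time $j_*$.** We claim that $V_j^i-V_j^b$ is supported on $M_i$ for all $j\le j_*$. Suppose this holds at some $j<j_*$. The two exact denoisers then agree on $M_i^c$, so their estimates differ there by at most $2\theta$. The threshold removes this difference, which proves the claim at $j+1$.

For $j<j_*$, the bracketed drift in (3) is within $3\theta$ of $m_i(V_j^i,jh)$ in every coordinate. On $M_i$, the process $\hat V$ and its drift coincide with $V^i$ and its drift. So the drift of $\hat V$ is within $3\theta$ of $\hat m(\hat V_j,jh)$ in every coordinate.

**Comparison with the true paths.** Modify each of $V^b,V^1,\dots,V^k,\hat V$ so that it uses its own exact denoiser from step $j_*$ onward. Each modified drift is always within $3\theta\sqrt n$ of the exact one. By the chain rule and convexity of KL, each modified path has divergence at most $9\theta^2nT/2$ from the chain driven by its exact denoiser.

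Apply Pinsker's inequality and Lemma A.2 with $\eta=0$. Each modified path is then within total variation distance

$$\delta=\tfrac32\theta\sqrt{nT}+\tfrac12R\sqrt{(k+1)h}$$

of the corresponding true path $(U_{jh})_{j\le N}$.

By Markov's inequality, the true path for $p_i$ visits a point bad for $i$ with probability at most $\sum_{j\ge1}\eta^2/(jh\theta)^2\le2\eta^2/(h\theta)^2$. If $j_*<N$, some modified path $V^i$ visits a bad point. If $j_*=N$, no path was modified. Using Lemma A.1(c), the output error is therefore at most

$$(k+2)\delta+\frac{2(k+1)\eta^2}{(h\theta)^2}+\frac12\sqrt{\frac{nL}T}.$$

Choose $T$, then $\theta$ and $h$, and then $\eta$, so that each term is at most $\epsilon/3$. ∎

## D. Proof of Theorem 5.2

### D.1 The distributions

Let $n=2m$ and set

$$K=10^9,\quad M=K^m,\quad \rho=12/K^2,\quad \tau=1/(8K^2),\quad r=5\rho\sqrt m,\quad \Gamma=\mathrm{diag}(I_m,\rho I_m).$$

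Implicit constants may depend on $K$. Take disjoint index sets $I_0,I_1$ of size $M$. For $i,j\in I_0\cup I_1$, draw independent codewords $u_i,v_j\sim N(0,I_m)$. Draw an independent Haar-random orthogonal matrix $\Omega$, and define the orthogonal map

$$\Phi(u,v)=\big(u+v,\ \Omega(u-v)\big)/\sqrt2.$$

A *label* $e=(i,j)\in I_\alpha\times I_\beta$ has *type* $\alpha\beta$ and vector $c_e=(a_e,d_e)=\Phi(u_i,v_j)$. Let $p_{\alpha\beta}$ be the law of $\Gamma(c_e+\tau G)$ for a uniformly random label of type $\alpha\beta$.

The distributions $p_b=p_{00}$, $p_1=p_{10}$ and $p_2=p_{01}$ factorize under $(\Gamma\Phi)^{-1}$, whose condition number is $1/\rho$. Their composition is $\hat p=p_{11}$.

By (G1), all codewords have norm $O(\sqrt m)$ with probability $1-o(1)$. On this event the Gaussian mixtures $p_{\alpha\beta}$ are $(O(m),O(\sqrt m))$-regular. We use this event in the accuracy bounds below.

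### D.2 The models

Fix one of the three given types, with distribution $p$. Write $y'$ for the first $m$ coordinates of $y$.

**Low noise: $\sigma<2\rho$.** The true score is

$$(\tau^2\Gamma^2+\sigma^2I)^{-1}\big(\Gamma\,\mathbb E[c_e\mid y]-y\big).$$

The model uses the same formula, with the posterior conditioned on the list of labels satisfying $|a_e-y'|\le r$. If the list is empty, it replaces the posterior mean by $0$.

The error is at most $O(\sqrt m)$ times the posterior mass outside the list. Since $r\ge2\sqrt{(\tau^2+\sigma^2)m}$, (G1) bounds the mean of that mass by $e^{-m/2}$. The mean squared error is therefore $O(me^{-m/2})$.

**High noise: $\sigma\ge2\rho$.** The model returns the score of $g^\sigma$, where $g=N(0,(1+\tau^2)\Gamma^2)$. We first bound $\mathrm{TV}(p^\rho,g^\rho)$.

Let $C=\mathrm{diag}(\rho^2I_m,I_m)$, let $\phi_C$ be the $N(0,C)$ density, and put $\kappa_e(y)=\phi_C(y-c_e)$. After applying $\Gamma^{-1}$, data processing shows that it suffices to compare $\bar\kappa=M^{-2}\sum_e\kappa_e$ with its mean $\phi_{I+C}$. Fix $\Omega$. Labels that share no index are independent, so

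$$\operatorname{Var}\bar\kappa\le M^{-2}\,\mathbb E\kappa_e^2+M^{-1}\,\mathbb E\big(\mathbb E[\kappa_e\mid u_i]\big)^2+M^{-1}\,\mathbb E\big(\mathbb E[\kappa_e\mid v_j]\big)^2.$$

For $\xi\sim N(0,S)$ and $C'\succ0$, Gaussian integration gives

$$\int\sqrt{\mathbb E\,\phi_{C'}(y-\xi)^2}\,dy=\det(I+2C'^{-1}S)^{1/4}.$$

For the first term, $S=I$ and $C'=C$, so this integral is at most $(3/\rho)^{m/2}=(K/2)^m$. For the other two terms, $S$ is a projection of rank $m$ and

$$C'=C+\tfrac12\begin{pmatrix}I&\mp\Omega^\top\\ \mp\Omega&I\end{pmatrix}\succeq\tfrac14I,$$

so the integral is at most $3^{m/2}$. Hence

$$\mathbb E\|\bar\kappa-\phi_{I+C}\|_1\le2^{-m}+2(3/K)^{m/2}.$$

With probability $1-o(1)$, all three types therefore satisfy $\mathrm{TV}(p^\rho,g^\rho)\le\epsilon_0:=2^{-m/2}$.

To pass to scores, put $\omega=\sqrt{\sigma^2-\rho^2}\ge\rho$ and $Y=Y_0+\omega G$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(Y,G)$ when $Y_0\sim p^\rho$ and $Y_0\sim g^\rho$, respectively. By (4), the two scores are $-\varphi/\omega$ and $-\psi/\omega$, where $\varphi=\mathbb E_{\mathbb P}[G\mid Y]$ and $\psi=\mathbb E_{\mathbb Q}[G\mid Y]$.

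Since $|\psi(y)|\le|y|/\sigma$, both $G$ and $\psi$ have $L^4$ norm $O(\sqrt m)$ under either law, uniformly in $\sigma$. The same holds for $\varphi$ under $\mathbb P$. Let $\vartheta(Y)$ be a unit vector along $\varphi-\psi$. By Cauchy–Schwarz,

$$\mathbb E_{\mathbb P}|\varphi-\psi|=(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\langle G-\psi,\vartheta\rangle=O(\sqrt{m\epsilon_0}).$$

Interpolating between $L^1$ and $L^4$ bounds the $L^2$ score error by $O(\sqrt m\,\epsilon_0^{1/6})$. So with probability $1-o(1)$, all three models are $e^{-cn}$-accurate in distribution.

### D.3 The product structure is hidden

A *probe* specifies a type and a ball of radius at most $r$. It returns the unlabelled vectors $c_e$ of that type for which $a_e$ lies in the ball. One probe suffices to answer any model query.

When the algorithm outputs $y$, append a final probe of type $11$, with centre $y'$ and radius $2\tau\sqrt m$. There are at most $2^m$ probes in total. If $y$ were drawn from $\hat p$, the final probe would be nonempty with probability at least $1-e^{-m/2}$. We show that for the algorithm's output it is empty with probability $1-o(1)$, on average over the instance.

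Put $\Lambda=288^m$, $\pi=\Lambda/M^2$ and $h=576^m$, and let $\gamma$ be standard Gaussian measure on $\mathbb R^m$. By (G2), any union $E$ of at most $2^m$ probe balls satisfies

$$\gamma\{u:(u+v)/\sqrt2\in E\}\le\pi\ \text{ for every }v,\qquad \gamma(E)\le\pi. \tag{9}$$

Fix the algorithm's random seed. The *record* of a run is the set $H$ of labels whose vectors are ever returned, together with $(c_e)_{e\in H}$. Call a record *good* if:

1. $|H|\le h$;
2. no two labels in $H$ share a first index or a second index;
3. $|d_e-d_{e'}|\ge\sqrt m/K$ for all distinct $e,e'\in H$.

**The ideal experiment.** Suppose instead that all the $c_e$ are independent standard Gaussians. Type $11$ is untouched before the final probe. By (G2), that probe is nonempty with probability at most $M^2(4\tau)^m=2^{-m}$.

A label $e$ is returned only if $a_e$ lies in a ball probed in the run with $e$ deleted. Thus $\mathbb E|H|\le4\Lambda$, and condition 1 fails with probability $o(1)$. Given its size in each type, $H$ is uniformly distributed, by symmetry. Also, each newly returned $d_e$ is a fresh standard Gaussian. So the probability that condition 1 holds while condition 2 or 3 fails is at most $h^2/M+h^2(2/K)^m=o(1)$.

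**Comparison with the real experiment.** Fix a good record that can occur in the ideal experiment. Replay the algorithm as if only the labels in $H$ existed. For $e\notin H$, let $E_e$ be the union of the balls probed in the type of $e$. In either experiment, this record occurs exactly when $(c_e)_{e\in H}$ take the recorded values and the event

$$\mathcal N=\{a_e\notin E_e\text{ for all }e\notin H\}$$

holds.

By condition 2, $(c_e)_{e\in H}$ has the same Gaussian density in both experiments. In the real experiment it is also independent of $\Omega$ and of the unused codewords. Condition on its value, and let $\lambda=\sum_{e\notin H}\gamma(E_e)\le4\Lambda$. The ideal probability of $\mathcal N$ is at most $e^{-\lambda}$. We claim that the real probability is at least $(1-o(1))e^{-\lambda}$, uniformly over good records.

Call a codeword *old* if a label in $H$ uses it, and *new* otherwise. A label outside $H$ with two old codewords has first component

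$$\tfrac12\big(a_e+a_{e'}+\Omega^\top(d_e-d_{e'})\big)$$

for some distinct $e,e'\in H$. This point is uniform on a sphere of radius at least $\sqrt m/(2K)$. By (G3), the probability that any such label violates $\mathcal N$ is at most $h^22^m(120/K)^{m-1}=o(1)$. Fix an $\Omega$ for which none does. This fixes all old codewords.

Let $\mathcal G$ be the event that no label with new $u_i$ and old $v_j$ violates $\mathcal N$. It depends only on the $u_i$, and (9) gives $\mathbb P(\mathcal G^c)\le\delta:=2Mh\pi$. For each new $v_j$, define

$$w_j=\sum_i\mathbb P\big(a_{ij}\in E_{ij}\mid (u_l)_l\big)\le2M\pi.$$

Then $\sum_jw_j^2\le8\Lambda^2/M$ and $\mathbb E\sum_jw_j\le\lambda+\delta$.

Given the $u_i$, the new $v_j$ are independent. So none of their labels violates $\mathcal N$ with probability at least $\prod_j(1-w_j)\ge\exp(-\sum_jw_j-\sum_jw_j^2)$. Jensen's inequality, conditionally on $\mathcal G$, now gives

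$$\mathbb P(\mathcal N\mid\Omega)\ge(1-\delta)\exp\Big(-\frac{\lambda+\delta}{1-\delta}-\frac{8\Lambda^2}M\Big)\ge e^{-\lambda}\big(1-O(h\Lambda^2/M)\big).$$

Since $576\cdot288^2<K$, the claim follows.

Integrate over the good records whose final probe is empty, and then over the seed. The real final probe is empty with probability $1-o(1)$. By Markov's inequality, some instance has this property together with the regularity and accuracy proved above. ∎

## E. Proof of Theorem 6.1

### E.1 The distributions

Write $x=(a,w)\in\mathbb R^2\times\mathbb R^m$, where $m=n-2$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^m$. Set

$$\tau=n^{-3},\qquad\mu=N(0,\tau^2),\qquad\nu=\tfrac12N(-1,\tau^2)+\tfrac12N(1,\tau^2),$$

and let $q_b=\nu\otimes\nu$, $q_1=\mu\otimes\nu$ and $q_2=\nu\otimes\mu$.

Choose smooth functions $\chi,\psi$ with values in $[0,1]$ whose first and second derivatives are bounded by absolute constants. The function $\chi$ equals $1$ on $[-\frac14,\frac14]^2$ and is supported in $[-\frac12,\frac12]^2$. The function $\psi$ is radial, equals $1$ on $B(0,\frac12)$, and is supported in $B(0,1)$.

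For a secret $v\in\mathbb R^m$ with $|v|=4$, define

$$U(a,w)=n^2\chi(a)\psi(w-v),\qquad Z(a)=\int\gamma(w)e^{U(a,w)}dw,$$

$$\bar p_i(a,w)=\frac{q_i(a)\gamma(w)}{Z(a)},\qquad p_i=\bar p_i\,e^U.$$

We have $1\le Z\le e^{n^2}$. By rotation invariance, neither $Z$ nor the unnormalized density $\bar p_i$ depends on $v$.

All three $p_i$ have the same smooth positive conditional density of $w$ given $a$. Let $T_a$ be its Knothe–Rosenblatt map to $\gamma$, defined by matching successive conditional distribution functions. The map $\mathcal A(a,w)=(a,T_a(w))$ is a smooth triangular bijection with positive diagonal derivatives, and hence a $C^\infty$ diffeomorphism. Since $\mathcal A\sharp p_i=q_i\otimes\gamma$, the distributions factorize under it.

The score of $\nu$ at $t$ is $(\tanh(t/\tau^2)-t)/\tau^2$. The first two derivatives of $U$ and $\log Z$ are $O(n^4)$. Outside $B(v,1)$, the conditional density of $w$ is at most $\gamma$. So the $p_i$ are $(O(n^{12}),O(\sqrt n))$-regular.

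Under $\hat p$ we have $a\sim\mu\otimes\mu$, so $\chi(a)=1$ with probability $1-o(1)$. For such $a$,

$$Z(a)\ge e^{n^2}\gamma\big(B(v,\tfrac12)\big)\ge e^{n^2-O(n\log n)}.$$

The conditional mass outside $B(v,1)$ is at most $1/Z(a)$. Therefore

$$\hat p\big(|w-v|\le1\big)=1-o(1). \tag{10}$$

### E.2 The models

Call a query $(y,\sigma)$, with $y=(y_a,y_w)$, *revealing* if $|y_w/(1+\sigma^2)-v|<2$. The model answers revealing queries exactly. It answers all others with $\bar s^\sigma=\nabla\log\bar p_i^\sigma$, which does not depend on $v$.

Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to the posterior of $X$ given $X+\sigma G=y$, under the prior proportional to $\bar p_i$. For $\sigma=0$ this is the point mass at $y$. Let $E=[-\frac12,\frac12]^2\times B(v,1)$, which contains the support of $U$.

**Lemma E.1.** *For large $n$, every query that is not revealing satisfies $\bar{\mathbb P}(E)\le e^{-n^3}$.*

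*Proof.* Suppose $\sigma\le n^{-2}$. The posterior of $w$ is Gaussian, with mean $y_w/(1+\sigma^2)$ and covariance at most $\sigma^2I$. That mean is at distance at least $1$ from $B(v,1)$, so (G1) gives the bound.

Suppose $\sigma>n^{-2}$. The posterior of $a$ is at most $e^{n^2}$ times its posterior under the prior $q_i$. Under $q_i$ the two coordinates are independent, and at least one of them, say $t$, has law $\nu$. Let $y_t$ be its observation. By symmetry we may assume $y_t\ge0$.

The likelihood $\exp\big((ty_t-t^2/2)/\sigma^2\big)$ is at most $e^{y_t/(2\sigma^2)}$ on $[-\frac12,\frac12]$, and at least $e^{y_t/(2\sigma^2)-9/(8\sigma^2)}$ on $[\frac12,\frac32]$. The first interval has $\nu$-mass at most $e^{-n^6/8}$, and the second has mass at least $\frac14$. Hence

$$\bar{\mathbb P}(E)\le4\exp\big(n^2+9n^4/8-n^6/8\big)\le e^{-n^3}.\qquad∎$$

Write $\bar s^0(x)=-\Gamma x+\xi(x)$, where $\Gamma=\mathrm{diag}(\tau^{-2}I_2,I_m)$ and $|\xi|\le n^{O(1)}$. By (4),

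$$(I+\sigma^2\Gamma)\,\bar s^\sigma(y)=-\Gamma y+\bar{\mathbb E}\xi,\qquad\text{so}\qquad|\bar s^\sigma(y)|\le n^{O(1)}\frac{1+|y|}{1+\sigma^2}.$$

Applying (4) to both $p_i$ and $\bar p_i$ also gives

$$s_i^\sigma(y)-\bar s^\sigma(y)=\frac{\bar{\mathbb E}\big[(e^U-1)(\bar s^0(X)-\bar s^\sigma(y))+e^U\nabla U\big]}{\bar{\mathbb E}\,e^U}.$$

The denominator is at least $1$, and the integrand in the numerator vanishes outside $E$. Since $U\le n^2$, Lemma E.1 bounds the model's error by $e^{-3n}\big(1+|y|/(1+\sigma^2)\big)$ for large $n$. This is at most $e^{-n}$ on $|y|\le e^n$, and its $L^2(p_i^\sigma)$ norm is at most $e^{-n}$ for every $\sigma$. The models are therefore uniformly $e^{-n}$-accurate.

### E.3 The secret is not found

Draw $v$ uniformly from the sphere of radius $4$, and run the algorithm with every query answered by $\bar s^\sigma$. Its queries and output are then independent of $v$. By (G3), the probability that some query is revealing, or that the output has $|w-v|\le1$, is at most

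$$(2^{n/3}+1)\,2^{-(m-1)}=o(1).$$

Outside this event the run coincides with the real one. So for some $v$, the real output satisfies $|w-v|\le1$ with probability $o(1)$. Comparing with (10) proves the theorem. ∎
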